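# On the Complexity of Nested Relational Credal Networks: A Dichotomy and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

A relational network is *nested* when its relations and quantifiers follow a tree of plates. With sharp probabilities, inference in a fixed nested network is polynomial. We determine when it remains polynomial for strong extensions. Suppose that query and evidence are fixed nested sentences, and that the input supplies finitely generated credal sets, both for the attributes of individuals and for the existence of further individuals. We attach a family of symmetric matrices to the two sentences. If each matrix has at most one negative eigenvalue, then upper conditional probabilities can be computed exactly in polynomial time. Otherwise the decision problem is NP-complete. The criterion is decidable. It also yields a negation-free network whose upper probabilities are polynomial and whose lower probabilities are NP-complete, when intervals are part of the input.

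We then fix the assessments, so that the input is only a domain size, a threshold, and evidence on designated relations. Here every nontrivial problem in NP is polynomially equivalent to inference in some nested network, so there is no such dichotomy unless P = NP.

**Keywords.** Credal networks, Relational logic, Plate models, Data complexity, Dichotomy.

## 1 Introduction

Cozman and Mauá [3] proposed to study credal networks through the languages that specify them. They found one propositional language with polynomial inference under positive evidence, and showed that first-order definitions lead to $\mathsf{NP}^{\mathsf{PP}}$-complete data complexity when parameters are decoupled. First-order definitions are intractable already for sharp probabilities. To isolate the cost of imprecision, one should start from specifications whose Bayesian inference is easy, and ask which of them stay easy with credal sets.

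Only partial answers are known. Inference is polynomial in binary polytrees [6], but it is NP-hard in general polytrees [5], and even in trees with a single ternary variable [16]. For databases with interval probabilities, Ceylan, Darwiche and Van den Broeck [1] extended the dichotomy of Dalvi and Suciu [4] for unions of conjunctive queries. Those queries are monotone, so the optimal endpoints are known in advance. They also found a query with negation that is easy for sharp probabilities and NP-complete for intervals. Friedman and Van den Broeck [9] obtained a tractable class and a hard example under constraints on mean probabilities. None of these works classifies a language with negation and conditioning.

In this paper we classify all conditional queries over nested plates, with arbitrary connectives and with threshold and modular quantifiers. The classification is for inputs that supply credal sets for attributes and for the existence of individuals, and it depends only on the signature of certain matrices. It also explains an asymmetry between lower and upper probabilities that was anticipated in [3]. We then show that, unless P = NP, nothing similar is possible when assessments are fixed and evidence is placed on designated relations.

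Section 2 defines nested networks, and Section 3 introduces the matrices. The dichotomy is proved in Section 4 and applied in Section 5. Section 6 deals with fixed assessments.

## 2 Nested networks and their strong extensions

A *diagram* is a finite rooted tree whose nodes are called *plates*. Each plate has finitely many Boolean *attributes*. A *world* is a finite rooted tree of *individuals*, each belonging to a plate and carrying truth values for the attributes of that plate. The root is the only member of the root plate, and the children of a member of $\tau$ belong to child plates of $\tau$. A *$\tau$-forest* is a finite, possibly empty, collection of members of $\tau$, each with its subtree and all attribute values.

In the setting of [3], every individual has exactly $N$ children in each child plate. An attribute at depth $k$ is then a relation $R(x_1,\dots,x_k)$ over a domain of size $N$.

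A *formula of $\tau$* is a Boolean combination of:

- attributes of $\tau$;
- formulas of ancestor plates, evaluated at the corresponding ancestor;
- statements "at least $k$ children in $\tau'$ satisfy $\varphi$" and "the number of children in $\tau'$ that satisfy $\varphi$ is $j$ modulo $k$", where $\tau'$ is a child of $\tau$ and $\varphi$ is a formula of $\tau'$.

The quantifiers $\exists$ and $\forall$ are thus available. A *nested sentence* is a formula of the root plate. A *nested network* defines relations by such formulas, without cycles. After unfolding the definitions, query and evidence become nested sentences $Q$ and $E$. Evidence on particular ground atoms fits this format, because one can add attributes that mark the observed atoms and let $E$ say that all marks are correct.

We fix $Q$ and $E$. An *instance* consists of:

- a tree of *named* individuals, each with a credal set over the truth assignments to its attributes;
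- any number of *pools*. A pool is attached to a named individual $u$ and to a child plate $\tau$ of the plate of $u$. It consists of a finite list of $\tau$-forests and a credal set over that list.

Pools express uncertainty about which other individuals exist, much as in probabilistic interval XML [10]. Each credal set is given by a finite list of rational mass functions, written in binary. An instance is *sharp* if each such list has one element.

A *selection* picks one listed mass function from every credal set. It generates a random world: draw all attribute assignments and all forests independently, and attach each forest where its pool is attached. The *strong extension* is the convex hull of the resulting distributions. A nested network with the decoupled semantics of [3] gives an instance without pools, where the credal set of each individual is generated by the combinations of endpoints of its intervals.

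We use regular conditioning, so $\overline{\mathbb P}(Q|E)$ is the maximum of $\mathbb P(Q|E)$ over the members of the extension with $\mathbb P(E)>0$. This maximum is attained at a selection, and likewise for the minimum $\underline{\mathbb P}(Q|E)$. Denote by $\mathsf{UPPER}(Q,E)$ the problem of deciding whether $\overline{\mathbb P}(Q|E)>\gamma$, given an instance and a rational $\gamma$. Denote by $\mathsf{LOWER}(Q,E)$ the problem of deciding whether $\underline{\mathbb P}(Q|E)<\gamma$. Both answers are NO if $E$ always has probability zero.

## 3 A Framework Based on Connection Matrices

Call a formula *local* if it makes no reference to ancestors, at any level of quantification. Every formula of $\tau$ is equivalent to a Boolean combination of local formulas of $\tau$ and of its ancestors. This follows by induction: at each quantifier, split into cases according to the truth values of the ancestor formulas in its scope. So we may take $Q$ and $E$ to be local.

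Choose an integer $t$ at least as large as all thresholds in $Q$ and $E$, and a common multiple $m$ of all moduli. Identify two counts when both are at least $t$ and they agree modulo $m$. The *state* of a $\tau$-forest records, up to this identification, how many of its members satisfy each formula that is quantified over $\tau$.

Under disjoint union, the states form a finite commutative monoid $M_\tau$. Its identity $1$ is the state of the empty forest. The state of a single individual is determined by its attributes and by the states of its child forests. At the root, the same information determines $Q$ and $E$. Hence the monoids, with one representative forest per state, can be computed from the leaves up.

For a finite commutative monoid $M$, let $\mathbb R[M]$ be the algebra of formal real combinations of its elements. A distribution on $M$ is an element of $\mathbb R[M]$, and the distribution of a union of independent forests is the product of their distributions. Thus a selection can be evaluated in polynomial time, as is well known for probabilistic trees [2]. It follows that $\mathsf{UPPER}(Q,E)$ and $\mathsf{LOWER}(Q,E)$ belong to NP.

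A *context* consists of a sharp instance with $\mathbb P(E)>0$, a named individual $u$, and a child plate $\tau$ of the plate of $u$. We allow real probabilities in contexts. For $s\in M_\tau$, write $\mathbb P_s$ for probabilities after a forest of state $s$ is added below $u$. The *connection matrix* of the context is

$$H(s,s')=\mathbb P_{ss'}(Q\wedge E)-\mathbb P(Q|E)\,\mathbb P_{ss'}(E),\qquad s,s'\in M_\tau .$$

It is symmetric, and $H(1,1)=0$. We borrow the name, and the idea of indexing a matrix by pieces to be glued together, from Freedman, Lovász and Schrijver [8].

The **index** of $(Q,E)$ is the largest number of negative eigenvalues, counted with multiplicity, in a connection matrix. It is zero if there is no context.

For instance, let $E$ be a tautology and let $Q$ be $\exists x\,R(x)\wedge\exists x\,\neg R(x)$. There are four states: no individuals, only $R$, only $\neg R$, and both. A context with one individual below the root, satisfying $R$ with probability $1/2$, has

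$$H=\frac12\begin{pmatrix}0&1&1&2\\1&1&2&2\\1&2&1&2\\2&2&2&2\end{pmatrix}.$$

This matrix has two negative eigenvalues, so the index is at least two.

Call a context *reduced* if its named individuals form the path from the root to $u$, and each of them has one pool per child plate, listing one forest per state. Every context has the same matrix as a reduced one. Indeed, whatever hangs off the path at a given individual and plate can be replaced by a pool with the same distribution of states.

**Proposition 1** *The index is computable from $Q$ and $E$.*

*Proof.* For each $\tau$, the reduced contexts are parameterized by a product of simplices. The entries of $\mathbb P(E)H$ are computable polynomials in the parameters. The existence of parameters with $\mathbb P(E)>0$, and of a $k$-dimensional subspace on which $H$ is negative definite, is a first-order statement about the real field. Such statements are decidable [18]. □

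## 4 The Complexity of Nested Languages

The main difficulty in computing an upper probability is that a plate multiplies many distributions, each chosen from a list. The next lemma cuts the exponentially many choices down to polynomially many. Its use of a hyperplane arrangement in fixed dimension comes from convex combinatorial optimization [17]. In place of convexity we use the reverse Cauchy–Schwarz phenomenon for forms with one negative eigenvalue.

**Lemma 1** *Fix a finite commutative monoid $M$. There is a polynomial-time algorithm that takes nonempty lists $L_1,\dots,L_n$ of rational distributions on $M$, and returns a set $\mathcal C\subseteq L_1\times\dots\times L_n$ with the following property.*

*Let $f$ be a linear functional on $\mathbb R[M]$ that is nonpositive on the product of every tuple. Let $U\subseteq M$, and let $\mathcal Z$ be the set of tuples whose product $z$ has support $U$ and satisfies $f(z)=0$. Suppose that $\mathcal Z$ is nonempty and that, for each such product $z$, the form $(x,y)\mapsto f(zxy)$ has at most one negative eigenvalue. Then $\mathcal C$ meets $\mathcal Z$.*

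*Proof.* We collect some algebraic facts, describe the algorithm, and prove it correct.

*Classes.* The algebra $\mathcal A=\mathbb R[M]$ is a finite product of local algebras, each with residue field $\mathbb R$ or $\mathbb C$. In a local factor, any product of $|M|$ non-units is zero. For $a\in\mathcal A$, let $e(a)$ be the idempotent that is $1$ in the factors where $a$ is a unit, and $0$ in the others. It is the identity of the ideal $a^{|M|}\mathcal A$, so for rational $a$ it is rational and is found by linear algebra. The factors with residue field $\mathbb R$ correspond to the algebra homomorphisms $\chi:\mathcal A\to\mathbb R$. As $M$ is finite, these take only the values $0,\pm1$ on $M$.

The *class* of a distribution $a$ consists of its support, the idempotent $e(a)$, and the signs of all $\chi(a)$. Let $C$ be a constant bounding the number of classes. Subsets of $M$ form a finite monoid under elementwise multiplication. So we can fix an even integer $\omega\ge|M|$ such that $V^{2\omega}=V^\omega$ for all $V\subseteq M$.

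*Frames and moves.* A *frame* is a set $X$ of at most $C\omega$ positions, with an entry of $L_i$ for each $i\in X$. A class is *frequent* if at least $\omega$ of these entries belong to it. Given a frame, keep at the positions outside $X$ only the entries of frequent classes. Let $e$ be the product of the idempotents of the frequent classes. Then $ea$ is a unit of $e\mathcal A$ for each kept entry $a$. Moreover, the product of the entries in the frame lies in $e\mathcal A$, because $\omega\ge|M|$.

A *move* consists of $\omega$ positions outside $X$ and, at each of them, a replacement $a_i\to b_i$ of one kept entry by another. All the $a_i$ must have the same class, and all the $b_i$ must have the same class. The *ratio* of the move is

$$r=\prod_i (eb_i)(ea_i)^{-1}\in e\mathcal A .$$

The reverse move has ratio $r^{-1}$.

Every ratio has a square root in $e\mathcal A$. Indeed, $\omega$ is even and signs are constant within classes, so $\chi(r)>0$ whenever $\chi(e)=1$. Hence $r$ has a nonzero square root in each residue field of $e\mathcal A$, and these roots lift through the nilpotent maximal ideals by Newton's iteration.

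*The algorithm.* Go through all frames. For each frame, go through all sign vectors $(\operatorname{sign} g(r))_r$, where $r$ ranges over the ratios and $g$ is a linear functional on $\mathcal A$. There are polynomially many ratios and the dimension is fixed. So there are polynomially many sign vectors, and they can be listed by linear programming, adding one ratio at a time.

Order tuples lexicographically, using the order of each list. Of a move and its reverse, exactly one is *decreasing* in this order. Given the sign vector, call a move *improving* if $g(r)>0$, or if $g(r)=0$ and the move is decreasing. Discard the sign vector unless

$$\text{for every move, the move or its reverse is improving.}\tag{1}$$

An assignment of kept entries to some positions outside $X$ is *stable* if no improving move applies to it. Output each tuple formed by the frame and a stable assignment to all other positions.

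This takes polynomial time. Suppose that two assignments to the same positions differ in at least $C^2\omega$ places. Then $\omega$ of those places show the same ordered pair of classes. They define a move that applies to one assignment and whose reverse applies to the other. By (1), the assignments are not both stable. Hence any set of positions has at most $(1+\sum_i|L_i|)^{C^2\omega}$ stable assignments. Restrictions of stable assignments are stable, so we can list them by adding one position at a time.

*Correctness.* Let $\mathbf a$ be the first tuple in $\mathcal Z$, and let $z$ be its product. Form a frame by taking, for each class, the first $\omega$ entries of $\mathbf a$ in that class, or all of them if there are fewer. All other entries of $\mathbf a$ are kept, and $ze=z$. Take the functional $g(x)=f(zx)$.

Consider a move that applies to $\mathbf a$. The new tuple has product $zr$, so $g(r)\le0$. Let $V$ and $V'$ be the supports of the removed and of the inserted entries. The support of a product of distributions is the product of their supports, and the frame already contributes the idempotent factors $V^\omega$ and $V'^{\,\omega}$. So the new product also has support $U$. If $g(r)=0$, then the new tuple is in $\mathcal Z$, and the move cannot be decreasing. Thus $\mathbf a$ is stable outside $X$.

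It remains to verify (1). Suppose that neither a move nor its reverse is improving. One of them is decreasing. Calling its ratio $r$, we have $g(r)<0$ and $g(r^{-1})\le0$. Take $p\in e\mathcal A$ with $p^2=r$, and let $q$ be its inverse in $e\mathcal A$. The form $H(x,y)=g(xy)$ satisfies

$$H(p,p)<0,\qquad H(q,q)\le0,\qquad H(p,q)=f(ze)=0 .$$

As $H$ has at most one negative eigenvalue, it is positive semidefinite on the $H$-orthogonal complement $p^\perp$, which contains $q$. So $H(q,q)=0$, and by Cauchy–Schwarz $q$ is orthogonal to all of $p^\perp$. Then $q$ is orthogonal to $\mathcal A=\mathbb Rp\oplus p^\perp$. But $H(q,p^3)=g(r)<0$, a contradiction. Hence (1) holds and $\mathbf a$ is output. □

We can now prove the two halves of the dichotomy.

**Theorem 1** *If the nested sentences $(Q,E)$ have index at most one, then $\overline{\mathbb P}(Q|E)$ can be computed exactly, or found to be undefined, in time polynomial in the size of the instance.*

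*Proof.* From the leaves up, we build for each named individual $u$ a list of *candidates*, which are selections for the part of the instance rooted at $u$. For each child plate $\tau$, form one list of distributions on $M_\tau$ for every pool at $(u,\tau)$, using its listed mass functions. Form another for every named child of $u$ in $\tau$, using its candidates. Apply Lemma 1 to these lists. A candidate for $u$ combines one listed mass function for its attributes with one returned tuple for each child plate.

The diagram is fixed, so all lists have polynomial length. Every distribution in them comes from a selection, so it has polynomially many bits. At the root, evaluate the candidates and return the best one with $\mathbb P(E)>0$, if there is any.

Suppose that $\gamma^*=\overline{\mathbb P}(Q|E)$ is defined, and start from an optimal selection. We modify it at each pair $(u,\tau)$, in the order of the construction, so that it uses a returned tuple there and remains optimal.

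When we reach $(u,\tau)$, the selection already uses candidates at the named children of $u$ in $\tau$. Fix everything outside the $\tau$-forest below $u$. Then $\mathbb P(Q\wedge E)-\gamma^*\mathbb P(E)$ is a linear functional $f$ of the distribution of the state of this forest. It is nonpositive at the product of every tuple, and it vanishes at the current product. Let $U$ be the support of the current product.

Whether $\mathbb P(E)>0$ depends only on the support. So every tuple in $\mathcal Z$ gives an optimal selection. That selection, with $u$ and $\tau$, is a context whose connection matrix is $f(zss')$. By hypothesis this matrix has at most one negative eigenvalue. Lemma 1 provides a returned tuple in $\mathcal Z$, and we switch to it. At the end we have an optimal selection that is a candidate at the root. □

For the other half we use PARTITION, as in earlier hardness proofs for credal networks [16]. Given positive integers $k_1,\dots,k_n$, this NP-complete problem [11] asks for signs $\sigma_i=\pm1$ such that $\sum_i\sigma_ik_i=0$.

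**Theorem 2** *If the nested sentences $(Q,E)$ have index at least two, then $\mathsf{UPPER}(Q,E)$ is NP-complete, even when each credal set has at most two extreme points.*

*Proof.* Membership was noted in Section 3. For hardness, fix a reduced context whose matrix $H$ has at least two negative eigenvalues. This property and $\mathbb P(E)>0$ are open conditions, so we may assume that all probabilities in the context are rational and positive.

Let $w$ be the distribution of the pool at $(u,\tau)$. Both $\mathbb P(Q\wedge E)$ and $\mathbb P(E)$ are linear functions of that distribution. Let $q(x)$ and $p(x)$ be their respective values at $wx$, for $x\in\mathbb R[M_\tau]$. Put $\gamma_0=q(1)/p(1)$ and $f=q-\gamma_0p$. Then $f(1)=0$ and $H(x,y)=f(xy)$.

A plane on which $H$ is negative definite contains a nonzero vector of $\ker f$, and rational vectors are dense in $\ker f$. So there is a rational $\delta$ with

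$$f(\delta)=0,\qquad f(\delta^2)=-2\kappa<0 .$$

Subtracting a multiple of $1$ from $\delta$ changes neither value, so we assume that the coefficients of $\delta$ sum to zero.

Given $k_1,\dots,k_n$, put $K=\sum_ik_i$ and

$$\varepsilon=\varepsilon_0/K^3,\qquad c=(1-\theta/n)\,1+(\theta/n)\,w,$$

where $\theta$ and $\varepsilon_0$ are small positive rational constants. The $\ell_1$ norm is submultiplicative on $\mathbb R[M_\tau]$, and $\|c-1\|\le2\theta/n$. Hence $c$ is invertible and $\|c^{-n}-1\|\le2\theta/(1-2\theta)$. Choose $\theta$ so that this bound is below the smallest coefficient $w_{\min}$ of $w$. Then $wc^{-n}$ is a distribution. All coefficients of $c$ are at least $\theta w_{\min}/n$, so $c(1\pm\varepsilon k_i\delta)$ are also distributions when $\varepsilon_0$ is small.

Replace the pool at $(u,\tau)$ by a sharp pool with distribution $wc^{-n}$, together with $n$ pools whose credal sets are generated by $c(1\pm\varepsilon k_i\delta)$. All numbers have polynomially many bits. A selection is a choice of signs, and the product of its pools is $wx_\sigma$, where

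$$x_\sigma=\prod_i(1+\varepsilon\sigma_ik_i\delta)=1+\varepsilon\Delta\,\delta+\frac{\varepsilon^2}{2}\Big(\Delta^2-\sum_ik_i^2\Big)\delta^2+O(\varepsilon^3K^3)$$

and $\Delta=\sum_i\sigma_ik_i$. Take the threshold

$$\gamma=\gamma_0+\frac{\kappa\varepsilon^2}{p(1)}\Big(\sum_ik_i^2-\frac12\Big).$$

Since $p(x_\sigma)=p(1)+O(\varepsilon K)$, we obtain

$$q(x_\sigma)-\gamma\,p(x_\sigma)=\kappa\varepsilon^2\Big(\frac12-\Delta^2+O(\varepsilon_0)\Big).$$

The implied constant depends only on the context and on $\delta$. For small $\varepsilon_0$, the expression is positive exactly when the integer $\Delta$ is zero. So $\overline{\mathbb P}(Q|E)>\gamma$ exactly when the PARTITION instance has a solution. □

Pools are not needed in networks that aggregate through noisy-or gates. Say that $(Q,E)$ is *noisy* if every quantified subformula has the form

$$\exists y\,\big(L(y)\vee(G(y)\wedge\varphi(y))\big),$$

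where $\varphi$ is local, and each distinct subformula of this form has its own attributes $L$ and $G$, used for no other purpose.

**Corollary 1** *For noisy pairs, Theorems 1 and 2 remain true when instances have no pools and every individual has the same number $N$ of children in each child plate. The credal set of an individual is still a joint credal set over its attributes.*

*Proof.* By making all attributes $G$ false and choosing the attributes $L$, we can put an individual in any state, whatever its descendants are. So each pool in the proof of Theorem 2 can be replaced by a named individual with a credal set over such assignments. Then fill the tree up to a common branching $N$ with individuals in state $1$. The depth is fixed, so the size remains polynomial. □

## 5 Lower and Upper Probabilities

We have $\underline{\mathbb P}(Q|E)=1-\overline{\mathbb P}(\neg Q|E)$, and replacing $Q$ by $\neg Q$ turns each connection matrix $H$ into $-H$.

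**Corollary 2** *$\mathsf{LOWER}(Q,E)$ is polynomial if every connection matrix has at most one positive eigenvalue, and it is NP-complete otherwise. If $\mathsf P\ne\mathsf{NP}$, then $\mathsf{LOWER}(Q,E)$ and $\mathsf{UPPER}(Q,E)$ are both polynomial exactly when every connection matrix has rank at most two.*

*Proof.* Given Theorems 1 and 2, we need only exclude a connection matrix of rank two whose nonzero eigenvalues have the same sign. Such a matrix is semidefinite. Then $H(1,1)=0$ forces $H(\cdot,1)=0$, so $H(s,s')=H(ss',1)=0$ for all states, a contradiction. □

The 2U algorithm [6] computes both bounds by passing messages about binary variables. Corollary 2 is a converse for nested languages: both bounds are tractable only when each plate affects the comparison with the threshold through at most two dimensions.

When the only quantifiers are $\exists$ and $\forall$, signatures can be read off by inclusion–exclusion. States are then sets of formulas, and their product is their union. Define the Möbius coefficients $\mu$ of a context by $H(s,1)=\sum_{v\supseteq s}\mu(v)$, where $v$ ranges over states. As in Lindström's factorization [15],

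$$H(s,s')=\sum_v[s\subseteq v]\;\mu(v)\;[s'\subseteq v],$$

where brackets denote indicators. The matrix $[s\subseteq v]$ is invertible, so $H$ has as many negative eigenvalues as there are negative coefficients. In the example of Section 3 the coefficients are $0,-\frac12,-\frac12,1$. In the dichotomy of Dalvi and Suciu [4], what matters is which Möbius coefficients of a query lattice vanish. For credal sets, the signs matter.

The tractable side contains matrices of arbitrarily high rank. Call a nested sentence *universal* if it is a conjunction of sentences $\forall x_1\dots\forall x_k\,\psi$, with $\psi$ quantifier-free. Negation is allowed in $\psi$.

**Corollary 3** *For a fixed universal nested sentence $Q$, the probabilities $\overline{\mathbb P}(Q)$ and $\underline{\mathbb P}(\neg Q)$ can be computed in polynomial time.*

*Proof.* A world with two added forests satisfies $Q$ exactly when it does so with each forest added separately. So $\mathbb P_{ss'}(Q)$ is a Gram matrix of indicator functions, and it is positive semidefinite. A connection matrix is obtained from it by subtracting a matrix of rank at most one. Hence the index is at most one. □

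Cozman and Mauá [3] suggested that, in the absence of negation, a lower probability might be harder to obtain than an upper probability. This does happen. Take root attributes $G_1,G_2$, one plate with attributes $R,S$, and

$$Q\Leftrightarrow\forall x\,\big((R(x)\vee G_1)\wedge(S(x)\vee G_2)\big),\qquad E\Leftrightarrow\forall x\,\big(R(x)\vee S(x)\big).$$

**Theorem 3** *For this network, $\mathsf{UPPER}(Q,E)$ is polynomial. However, $\mathsf{LOWER}(Q,E)$ is NP-complete, even without pools and when the input just gives an interval for each ground attribute, all strongly independent.*

*Proof.* The sentence $Q\wedge E$ is universal, so $\mathbb P_{ss'}(Q\wedge E)$ is positive semidefinite. Also $\mathbb P_{ss'}(E)=\mathbb P(E)\chi(s)\chi(s')$, where $\chi$ indicates that all members of a forest satisfy $R\vee S$. So the index is at most one, and Theorem 1 applies.

For hardness, take a PARTITION instance, with $K,\varepsilon,\Delta$ as before, and use $n$ individuals. Put $\mathbb P(S(i))=\mathbb P(G_2)=1/2$ and $\mathbb P(G_1)=g$. Write $r_i=\mathbb P(R(i))$ and $q_i=r_i/(1+r_i)$. Given $E$, the events $R(i)$, $S(i)$ and $R(i)\wedge S(i)$ have probabilities $2q_i$, $1-q_i$ and $q_i$. Therefore

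$$2\,\mathbb P(Q|E)=g+(1-g)(2^n+1)\prod_iq_i+g\prod_i(1-q_i).$$

Choose the endpoints for $r_i$ so that $q_i=(1+2\varepsilon\sigma_ik_i)/3$ with $\sigma_i=\pm1$. Choose $g$ so that $2^ng=2(1-g)(2^n+1)$. Then $\mathbb P(Q|E)$ is a known increasing affine function of

$$\prod_i(1+2\varepsilon\sigma_ik_i)+2\prod_i(1-\varepsilon\sigma_ik_i)=3+3\varepsilon^2\Big(\Delta^2-\sum_ik_i^2+O(\varepsilon_0)\Big).$$

For small $\varepsilon_0$, the threshold that corresponds to $\Delta^2=1/2$ separates $\Delta=0$ from $\Delta\neq0$. □

## 6 Networks with Fixed Assessments

In the data complexity of [3], assessments belong to the fixed network. Each root relation has one interval, and under the decoupled semantics each of its ground atoms takes any probability in that interval. We now adopt this convention, and we designate some sharp root relations as *observable*. The input is a domain size $N\ge1$ in unary, a set $\mathbf E$ of assignments to observable ground atoms, and a rational $\gamma$. The query is fixed.

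We show that these problems exhaust NP, which is the way Feder and Vardi [7] ruled out dichotomies for other logics. A language is *nontrivial* if neither it nor its complement is empty. Equivalence refers to polynomial-time many-one reductions.

**Theorem 4** *Fix rationals $0\le\alpha<\beta\le1$, and nontrivial languages $L^+,L^-\in\mathsf{NP}$. One can construct a decoupled nested network, with designated observable relations and a query $Q$, such that:*

- *deciding $\overline{\mathbb P}(Q|\mathbf E)>\gamma$ is equivalent to $L^+$;*
- *deciding $\underline{\mathbb P}(Q|\mathbf E)<\gamma$ is equivalent to $L^-$.*

*The network has two logical variables and only the quantifiers $\exists,\forall$. Every imprecise relation has arity at most one and is assessed by $[\alpha,\beta]$.*

*Proof.* Tilings are a familiar route to hardness in lifted inference, where the grid is described by binary relations between individuals [12]. A nested formula cannot relate two members of a plate in this way, so we check the grid by arithmetic on probabilities.

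*Tilings.* A tile has a label and four colored sides. In a *tiling* of a rectangle, adjacent sides agree, and color $0$ occurs exactly on the outer boundary. For each $L\in\mathsf{NP}$ there are a finite tile set and an injective map $\pi$ from words to rectangular arrays of labels, such that the arrays shown by tilings are exactly the $\pi(w)$ with $w\in L$. Moreover, one can compute $\pi$, recognize its range, and invert it, all in polynomial time.

This is the usual tableau construction [14]. Take a one-tape machine that guesses a certificate and runs an oblivious verifier, so that head movements and halting time depend only on $|w|$. Let $\pi(w)$ have one row per configuration and one column per visited cell, with $w$ at the start of the first row and blanks elsewhere. The tiles check the computation and record which cells have been visited. They require the last row to be the accepting halt, with all cells visited. We write labels as bit strings of a common length for $L^+$ and $L^-$.

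*Relations.* The observable relations are $T(x,y)$, $V(x,y)$, $Y(x)$, and a tuple $\Lambda(x)$ of label bits. All have probability $1/2$. Given values for all their ground atoms, which we call *data*, put

$$t_x=|\{y:T(x,y)\}|,\qquad v_x=|\{y:V(x,y)\}|,\qquad W=|\{x:Y(x)\}| .$$

The data *encode an array* if $x\mapsto t_x$ is a bijection onto $\{0,\dots,N-1\}$, the number $W$ is a positive divisor of $N$, and all $v_x$ equal $W$. The array has width $W$, and $\Lambda(x)$ is its entry number $t_x$ in row-major order.

Introduce imprecise relations $I_1(x),\dots,I_r(x)$. A selection gives each $x$ a vector in $\{\alpha,\beta\}^r$, which names a tile through a fixed surjection. Let $\mathrm{lf}_x,\mathrm{rt}_x,\mathrm{up}_x,\mathrm{dn}_x$ be the colors of that tile, and let $B$ be a power of two larger than all colors. We treat one language for now.

*Eight tests.* Each test compares two lists of $N+1$ nonnegative integers. The first list has an entry $a_x$ for each $x$ and one extra entry $a_*$. The second has entries $b_x$ and $b_*$.

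| Test | $a_x$ | $a_*$ | $b_x$ | $b_*$ |
|---|---|---|---|---|
| $j=0,1,2$ | $2^{t_x+jv_x+1}$ | $2^{jW}$ | $2^{t_x+jv_x}$ | $2^{jW+N}$ |
| 3 | $[\mathrm{lf}_x=0]\,2^{t_x+v_x}$ | $1$ | $[\mathrm{lf}_x=0]\,2^{t_x}$ | $2^N$ |
| 4 | $[\mathrm{up}_x=0]\,2^{t_x+1}$ | $1$ | $[\mathrm{up}_x=0]\,2^{t_x}$ | $2^W$ |
| 5 | $\mathrm{rt}_x\,B^{t_x+1}$ | $0$ | $\mathrm{lf}_x\,B^{t_x}$ | $0$ |
| 6 | $\mathrm{dn}_x\,B^{t_x+v_x}$ | $0$ | $\mathrm{up}_x\,B^{t_x}$ | $0$ |
| 7 | $[\text{tile label}\ne\Lambda(x)]$ | $0$ | $0$ | $0$ |

Say that data and selection are *valid* if the data encode an array and the named tiles form a tiling that shows it. In that case, by inspection, the two lists in each test are permutations of each other.

Conversely, suppose only that the two lists in each test have equal sums. Tests 0–2 give $\sum_x2^{t_x+jv_x}=2^{jW}(2^N-1)$. For $j=0$, a number with $N$ binary ones is written as a sum of $N$ powers of two, so $t$ is the required bijection. The three equations together give

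$$\sum_x2^{t_x}(2^{v_x}-2^W)^2=0,$$

so all $v_x$ equal $W$. Test 3 now says that $(2^W-1)\sum_{x:\mathrm{lf}_x=0}2^{t_x}=2^N-1$. Hence $W$ is a positive divisor of $N$, and $\mathrm{lf}_x=0$ exactly in the first column. Test 4 says that $\mathrm{up}_x=0$ exactly in the first row. By uniqueness of expansions in base $B$, tests 5 and 6 say that adjacent colors agree and that the other two borders have color $0$. Test 7 checks the labels. So data and selection are valid.

*From sums to products.* All list sums are bounded by some $\Gamma=2^{O(N)}$. Put $\varepsilon=\varepsilon_0 2^{-cN}$, where $c$ and $1/\varepsilon_0$ are large integer constants, so that $\varepsilon\Gamma^2\le1/8$. For each test, let $\Pi_a$ be the product of $1+\varepsilon a$ over the entries $a$ of the first list, and define $\Pi_b$ likewise. Then

$$0\le\Pi_a-1-\varepsilon\sum a\le\varepsilon^2\Gamma^2,$$

and similarly for $\Pi_b$. So $\Pi_a=\Pi_b$ implies that the two integer sums differ by less than one, and hence are equal. Define

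$$D=\sum_{\text{tests}}(\Pi_a-\Pi_b)^2 .$$

We have $0\le D\le1$, and $D=0$ exactly when data and selection are valid. The products are integer multiples of $\varepsilon^{N+1}$, so a nonzero $D$ is at least $\varepsilon^{2N+2}$.

Let $\bar D$ be the average of $D$ over all data that extend $\mathbf E$. For a fixed selection, two data sets that differ in one atom cannot both be valid. So $\bar D=0$ exactly when $\mathbf E$ assigns every observable atom and is valid with the selection. There are $O(N^2)$ observable atoms, so otherwise $\bar D\ge\eta$, where $\eta=2^{-c'N^2}$ for a suitable integer constant $c'$.

*Two devices.* A *coin* is a fresh sharp relation that is not observable. First, given formulas $\varphi_1,\dots,\varphi_m$ and rationals with $\sum_i|\lambda_i|\le1$, coins let us build a formula with probability

$$\tfrac12\Big(1+\sum_i\lambda_i\,\mathbb P(\varphi_i)\Big).\tag{2}$$

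With probability $|\lambda_i|/2$, use $\varphi_i$ if $\lambda_i>0$ and $\neg\varphi_i$ if $\lambda_i<0$. With probability $(1-\sum_{\lambda_i<0}|\lambda_i|)/2$, use "true". Otherwise use "false".

Second, the coefficients in (2) may depend on the endpoints selected for a fixed number of imprecise atoms that do not occur in the $\varphi_i$. Extend each $\lambda_i$ from the vectors of endpoints to a multilinear polynomial $\tilde\lambda_i$. Branch on the truth values $I$ of those atoms, and use the coefficients $\tilde\lambda_i(I)$. By independence, the expectation of $\tilde\lambda_i(I)$ is the value of $\lambda_i$ at the selected endpoints. This works whenever the $|\lambda_i|$ are below a positive constant, depending only on $\alpha$, $\beta$, $m$ and the number of atoms.

*The network.* Condition on the data. For nonnegative integers with $k\ge i+j$, the monomial $2^{it_x+jv_x-kN}$ is the probability of a formula $\forall y\,\psi(x,y)$. Here $\psi$ branches on $T(x,y)$ and $V(x,y)$, and consults a binary coin of probability $2^{iT(x,y)+jV(x,y)-k}$.

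The quantity $(1+\varepsilon a_x)(1+\varepsilon b_x)-1$ is a combination of at most three such monomials. Its coefficients are $O(\varepsilon_0)$, and depend only on $\Lambda(x)$ and on the tile named by $x$. Branching on $\Lambda(x)$ and using the two devices, we get a formula in $x$ with probability $(1+\varepsilon a_x)(1+\varepsilon b_x)/2$. All its coins are indexed by $x$, so its instances are independent given the data. The same construction, with $Y$ in place of $T$ and $V$, gives a sentence with probability $(1+\varepsilon a_*)(1+\varepsilon b_*)/2$. Quantify the former formula universally and conjoin the latter sentence. The result is a nested sentence with probability $2^{-N-1}\Pi_a\Pi_b$.

In the same way we obtain $2^{-N-1}\Pi_a^2$, $2^{-N-1}\Pi_b^2$ and $2^{-N-1}$. With one more binary coin, universally quantified, we obtain $2^{-N-1}\eta$.

Do all this for both languages, obtaining $D^+$ and $D^-$. Add two imprecise propositions, and let their four pairs of endpoints name the four functions

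$$F\in\{\,1-D^+,\quad 1-\eta,\quad D^--1,\quad \eta-1\,\}.$$

A last use of the two devices gives a sentence $Q$ whose probability, given the data, is $\frac12+\rho\,2^{-N}F$, for a small rational constant $\rho>0$. Average over the data that extend $\mathbf E$, and optimize over selections. We get

$$\overline{\mathbb P}(Q|\mathbf E)=\frac12+\rho\,2^{-N}\cdot\begin{cases}1&\text{if $\mathbf E$ encodes $\pi^+(w)$ for some $w\in L^+$,}\\ 1-\eta&\text{otherwise.}\end{cases}$$

The same formula holds for $\underline{\mathbb P}(Q|\mathbf E)$, with $-\rho$, $\pi^-$ and $L^-$.

*The reductions.* To reduce $L^+$ to inference, encode $\pi^+(w)$ as evidence and place $\gamma$ between the two possible values. Conversely, given an inference problem, compute the two values and check whether $\mathbf E$ encodes some $\pi^+(w)$. Either this settles the answer, and we output a fixed member or nonmember of $L^+$, or the answer is YES exactly when $w\in L^+$, and we output $w$. The argument for $L^-$ is symmetric. □

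**Corollary 4** *Suppose $\mathsf P\ne\mathsf{NP}$. In the setting of this section, some nested network has an inference problem that is neither polynomial nor NP-complete. Moreover, it is undecidable whether the inference problem of a given nested network is polynomial.*

*Proof.* If $\mathsf P\ne\mathsf{NP}$, then NP contains a language that is neither polynomial nor NP-complete [13]. Take it as $L^+$. For the second claim, given a Turing machine, let $L^+$ consist of one fixed word together with the satisfiable formulas $\phi$ such that the machine halts on empty input within $|\phi|$ steps. This language is polynomial exactly when the machine does not halt, and the construction in Theorem 4 is effective. □

## 7 Conclusion

We have located the cost of imprecision in nested networks, where sharp inference is always easy. When the input supplies credal sets for attributes and for the existence of individuals, Theorems 1 and 2 give a decidable boundary: a single negative eigenvalue is harmless, and a second one encodes PARTITION. Lower probabilities depend on the other half of the spectrum, which accounts for the asymmetry in Theorem 3. When assessments are fixed and evidence is on designated relations, Theorem 4 shows that arbitrarily narrow intervals already produce every nontrivial degree of difficulty in NP.

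One natural case lies between these two and remains unclassified. Suppose that the input gives an interval for each ground atom, with no pools and no joint credal sets. Theorem 1 still applies, but its condition is no longer necessary. For example, $\exists x\,R(x)\wedge\exists x\,S(x)$ has index two, yet it is monotone and therefore easy on such inputs. We do not know whether this case admits a dichotomy.

The degree of the polynomial in Theorem 1 depends on the sentences and is large, so practical algorithms are still to be found, starting with the universal sentences of Corollary 3. One may also ask whether signatures govern inference in temporal models, where the monoid of states is no longer commutative.
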